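# The Leader's Problem in Competitive Opinion Optimization Is $\Sigma_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competitive opinion optimization game of Chen, Lu, Lin and Fu, two players with budget $k$ shift the internal opinions of an $n$-node social network in opposite directions. The shifted opinions are clipped to $[-1,1]$, and the payoff is the sum of the expressed opinions. We prove that deciding whether the leader has a pure strategy guaranteeing a given value is $\Sigma_2^p$-complete, and A[2]-hard with parameter $k$. Both results hold on unweighted directed forests in which one node has opinion $+1$ and all others have opinion $-1$. Hence, unless the polynomial hierarchy collapses, neither the leader's optimum nor the least duality gap of a pure profile can be reached within $\epsilon$ in time polynomial in $n$ and $\log(1/\epsilon)$, even if exact best responses are free. In contrast, the leader's problem is in $\mathrm{P}^{\mathrm{NP}}$ when all opinions are $-1$ and in P for each fixed $k$, and the existence of a pure equilibrium can be decided in polynomial time.

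## 1 Introduction

Models of opinion formation describe how people revise their views in response to their neighbors. In DeGroot's model [7], everyone repeatedly takes a weighted average. Friedkin and Johnsen [11] tie each person to a fixed internal opinion, so that disagreement can persist, and Bindel et al. [2] study the resulting expressed opinions as the equilibrium of a game. Gionis et al. [12] ask how an outside party should intervene to maximize their sum.

Chen, Lu, Lin and Fu [6] introduced a competitive version. A min player and a max player each shift the internal opinions by a vector of $\ell_1$-norm at most $k$, and the result is clipped to $[-1,1]$. They state two guarantees. When the min player leads, their Theorem 3 approximates her optimum with an additive term $\tilde O(n^{3/2}/\sqrt T)$ after $T$ rounds of simulated play. When the players move simultaneously, their Theorem 4 gives linear convergence of the duality gap under Optimistic Gradient Descent Ascent, up to smoothing errors and an additive $2k$.

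The first guarantee is slow and the second has an error floor. One would like fast convergence to the true optimum. This looks plausible, since the payoff is a sum of one-dimensional ramps and each player has a single budget constraint. We show that it is out of reach.

### Our Results: Limits of Learning for Competitive Opinion Optimization

Throughout, strategies are pure and the game is the clipped one defined in [6, Sect. 2.1]. The two guarantees above serve as benchmarks, and our proofs use neither.

In Section 3 we prove that the leader's problem is $\Sigma_2^p$-complete (Theorem 1). The hard instances are unweighted directed forests with an integer budget, one node of opinion $+1$, and all other nodes of opinion $-1$.

The second level of the hierarchy matters here. Simulated play is built from best responses, and NP-hardness would leave open that computing them is the only obstacle. Our result excludes running time $\mathrm{poly}(n,\log(1/\epsilon))$ even with an NP oracle, unless the hierarchy collapses. The same reduction addresses the regime $k\ll n$ emphasized in [6]: the problem is A[2]-hard, hence W[2]-hard, with parameter $k$.

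These results are tight in two respects (Theorem 2). If all opinions are $-1$, the problem is in $\mathrm{P}^{\mathrm{NP}}$, so a single dissenting node causes the jump. For every fixed $k$, the problem is in P.

In Section 4 we show that deciding whether some profile has duality gap below a given bound is also $\Sigma_2^p$-complete, although the case of gap zero is in P. We also observe that, under the normalization used in [6], the floor $2k$ can be lowered to $k$ but to no smaller multiple of $k$.

### Related Work

*Hardness of Opinion Optimization.* Many single-player problems in the Friedkin–Johnsen model are NP-hard, including seed selection [12] and budgeted changes of susceptibility [1,5]. A discrete intervention problem in a model with public and private opinions is $\Sigma_2^p$-complete [21], with the second quantifier ranging over the network's equilibria. In our setting that equilibrium is unique. We know of no published lower bound for the game of [6].

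*Bilevel Knapsack Problems.* Caprara et al. [3] prove $\Sigma_2^p$-completeness of discrete bilevel knapsack problems, using the Subset-Sum-Interval problem of Eggermont and Woeginger [8]. Our Lemma 1 is a gapped, bounded-cardinality variant of that problem; see [15] for related parameterized subset sum problems. The continuous version of knapsack interdiction is solvable in polynomial time [4].

The closest game is that of Thakoor et al. [18], in which a leader distributes weight among knapsack items. For a follower with 0-1 choices they prove NP-hardness, using value-proportional weights and the fact that some part of a partition must be affordable. Similar arguments appear for the least core of weighted voting games [9]. We use both ideas.

*Continuous Leaders.* Grüne et al. [14] prove $\Sigma_2^p$-completeness of Stackelberg pricing, where the follower is discrete and the game is not zero-sum. Sugishita and Carvalho [17] prove NP-hardness of bilevel linear programming by encoding an assignment in the digits of one real variable. Our leader also encodes her assignment in one real number. Our task is to make a follower with only a budget constraint verify it.

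## 2 Preliminaries

A network has a set $V$ of $n$ nodes, weights $w_{ij}\ge0$, self-weights $w_{ii}>0$ and internal opinions $s_i\in[-1,1]$. All inputs are rational. The network is *unweighted* if all edge weights and self-weights equal 1. The expressed opinions are the unique solution of
$$z_i=\frac{w_{ii}s_i+\sum_{j\ne i}w_{ij}z_j}{w_{ii}+\sum_{j\ne i}w_{ij}}.$$
Their sum equals $\sum_i\ell_is_i$, where the *influences* $\ell_i$ are positive, sum to $n$, and are computable in polynomial time. For a vector $\mathbf v$ and a set $S$ we write $v(S)=\sum_{i\in S}v_i$.

### 2.1 Competitive Opinion Optimization

The players choose $\mathbf x,\mathbf y\in\mathbb R^n$ with $\|\mathbf x\|_1,\|\mathbf y\|_1\le k$, and the min player pays
$$f(\mathbf x,\mathbf y)=\sum_i\ell_i\,\mathrm{clip}_{[-1,1]}(s_i+x_i+y_i).$$
By monotonicity we may restrict to $\mathbf x\le\mathbf 0\le\mathbf y$.

In the proofs we change sign and scale. Let $a_i=(1+s_i)/2$, $K=k/2$ and $\mathcal P=\{\mathbf x\ge\mathbf 0:x(V)\le K\}$. For $\mathbf x,\mathbf y\in\mathcal P$, the *height* of node $i$ is $u_i=\mathrm{clip}_{[0,1]}(a_i-x_i+y_i)$. Put
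$$F(\mathbf x,\mathbf y)=\sum_i\ell_iu_i,\qquad \Phi(\mathbf x)=\max_{\mathbf y\in\mathcal P}F(\mathbf x,\mathbf y).$$
Then $f(-2\mathbf x,2\mathbf y)=2F(\mathbf x,\mathbf y)-n$.

For $S\subseteq V$, $\mathbf v\le\mathbf 1$ and $\rho\ge0$, let $\Psi_S(\mathbf v,\rho)$ be the maximum of $\sum_{i\in S}\ell_i\min\{1,v_i+y_i\}$ over $\mathbf y\ge\mathbf 0$ with $y(S)\le\rho$. This is a fractional knapsack problem, and linear programming duality gives
$$\Psi_S(\mathbf v,\rho)=\min_{\mu\in\{0,\ell_1,\dots,\ell_n\}}\Big(\mu\rho+\sum_{i\in S}\big((\ell_i-\mu)^++\min\{\ell_i,\mu\}\,v_i\big)\Big).\tag{1}$$
Since $\mathrm{clip}_{[0,1]}(v)=\max\{0,\min\{1,v\}\}$, we have
$$\Phi(\mathbf x)=\max_{S\subseteq V}\Psi_S(\mathbf a-\mathbf x,K).\tag{2}$$
In particular, an exact best response can be computed in polynomial time with an NP oracle.

### 2.2 Performance Measures and Source Problems

The *leader's problem* asks, given an instance and a rational $\vartheta$, whether $\min_{\mathbf x}\max_{\mathbf y}f(\mathbf x,\mathbf y)\le\vartheta$. A strategy $\mathbf x$ is *$\epsilon$-optimal* if $\max_{\mathbf y}f(\mathbf x,\mathbf y)$ exceeds this optimum by at most $\epsilon$.

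The *duality gap* of a profile is $\max_{\mathbf y'}f(\mathbf x,\mathbf y')-\min_{\mathbf x'}f(\mathbf x',\mathbf y)$. Its least value is $\alpha^*=2(U-L)$, where $U=\min_{\mathbf x}\max_{\mathbf y}F$ and $L=\max_{\mathbf y}\min_{\mathbf x}F$. The second mover can always cancel the first, so
$$L\le F(\mathbf 0,\mathbf 0)\le U.\tag{3}$$

We reduce from *sentences* of the form "for all $\boldsymbol\xi$ there is $\boldsymbol\zeta$ satisfying all constraints". The variables range over an explicitly listed finite domain, and each constraint lists the allowed value pairs of two distinct variables. A *counterexample* is an assignment to $\boldsymbol\xi$ with no satisfying extension. We use three facts.

- **(F1)** Deciding whether a sentence is false is $\Sigma_2^p$-hard. Indeed, $\forall\exists$-3SAT is $\Pi_2^p$-complete [19], and a clause becomes binary constraints once we add an existential variable pointing to one of its true literals.
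- **(F2)** The same problem is A[2]-hard when parameterized by the number of variables and constraints. Here $\mathrm A[2]\supseteq\mathrm W[2]$ is a parameterized analogue of $\Sigma_2^p$. Deciding whether some $\kappa$ vertices of a graph dominate every clique of size $\kappa'$ is A[2]-complete with parameter $\kappa+\kappa'$ [10, Chap. 8]. Its negation is the sentence that for all $\kappa$ vertices there are $\kappa'$ pairwise adjacent vertices, none dominated by them.
- **(F3)** Dominating Set is W[2]-complete [10]. Its solutions are the counterexamples to the sentence that for all $\kappa$ vertices some vertex lies outside their closed neighborhoods.

## 3 Hardness of the Leader's Strategy

We turn a sentence into a question about subset sums, then into a vector of influences, and finally into a forest.

### 3.1 Constructing the Game

**Definition 1.** An *interval instance* consists of nonnegative integers $(q_i)_{i\in I}$, $R$, $m$, $r$, $D$, where $D$ is a power of two and
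$$m\ge4,\qquad r\ge\max\{10m,|I|\},\qquad D\ge10r,\qquad R\le q(I)\le rD/10.$$
An integer $T\in[0,D)$ is *covered* if $q(Z)=R+T$ for some $Z\subseteq I$ with $|Z|\le m-1$. An integer $T\in[2r,D)$ is a *hole* if $|q(Z)-R-T|\ge3r^2$ for all $Z\subseteq I$.

**Lemma 1.** *From a sentence with $p$ variables and constraints in total, one can compute in polynomial time an interval instance with $m=O(p^2)$ and polynomially bounded $r$ such that:*

1. *Any uncovered integer in $[0,D)$ can be decoded into a counterexample in polynomial time.*
2. *If the sentence is false, there is a hole.*

The proof is in Appendix A.

*Game Design.* Fix an interval instance and let $N=(r+1)m$. Pad $I$ with items of value 0 until $|I|=N-1$. This adds at least $m$ items and creates no new subset sums. Set
$$K=m+\tfrac12,\qquad \eta=\frac1{(r+1)D},\qquad \gamma=\frac1r\Big(1-\frac{\eta\,(q(I)-R)}m\Big).$$
Thus $k=2m+1$. The game has the following nodes. Whenever we discuss this game, influences and the values $F,\Phi,U,L$ are measured in units of $M=2r(r+1)m$.

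| Nodes | Influence | Internal opinion |
|---|---|---|
| items $i\in I$ | $1+\gamma+\eta q_i$ | $-1$ |
| anchor $g$ | $\frac32-(m-1)\gamma-\eta R$ | $-1$ |
| spare nodes $o_1,\dots,o_r$ | $1$ | $-1$ |
| dissenter $t$ | $1/(r+1)$ | $+1$ |
| auxiliary nodes | at most $1/(r+1)$ | $-1$ |

Let $J=I\cup\{g\}$. Since $\eta q(I)\le1/10$, we have $0.9/r\le\gamma\le1/r$ and $1.3\le\ell_g\le1.5$. In particular, $\ell_i\ge1+\gamma$ for all $i\in J$. Substituting the definitions gives
$$\ell(J)=N+K,\tag{4}$$
$$\ell(Z\cup\{g\})=K+\eta\,(q(Z)-R)\quad\text{for }Z\subseteq I,\ |Z|=m-1,\tag{5}$$
$$|Z|\le\ell(Z)\le|Z|+\tfrac15\quad\text{for }Z\subseteq I,\ |Z|\le m.\tag{6}$$

**Lemma 2.** *An unweighted directed forest with these influences can be constructed in polynomial time. Its number $n$ of nodes satisfies $2^{-n}\le\eta$.*

The proof is in Appendix B.

### 3.2 Equilibrium Strategy Analysis

Raising a node $i\in J$ to full height costs the follower $x_i+1$. By (4), the leader can just afford to make each such price equal to the node's influence. This holds the follower to
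$$\Phi_0=K+\frac1{r+1}.$$
If the leader diverts $\tau$ to the dissenter, she gains $\tau/(r+1)$ there. She must then lower her prices, and this returns the same amount to the follower. So, apart from rounding effects, she is indifferent among all $\tau\in[0,1]$.

What $\tau$ changes is the sum that the follower must hit in order to waste nothing. A spare node lets the follower make up a shortfall. However, $J$ splits into $r+1$ responses and there are only $r$ spare nodes, so one response has to solve a subset sum problem with a target chosen by the leader. The next two lemmas, proved in Appendices C and D, make this precise.

**Lemma 3.** *Let $\mathbf x\in\mathcal P$ and $T=\min\{\lfloor x_tD\rfloor,D-1\}$. If $T$ is covered, then $\Phi(\mathbf x)\ge\Phi_0-\eta$.*

**Lemma 4.** *If there is a hole, then some $\mathbf x\in\mathcal P$ has $\Phi(\mathbf x)\le\Phi_0-2\eta$.*

Our main result follows.

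**Theorem 1.** *The leader's problem is $\Sigma_2^p$-complete, and it is A[2]-hard with parameter $k$. Hardness holds for unweighted directed forests with integer $k$ in which one node has internal opinion $+1$ and all others have $-1$.*

*Proof.* Apply Lemmas 1 and 2 to a sentence. If the sentence is true, every integer in $[0,D)$ is covered, and Lemma 3 gives $U\ge\Phi_0-\eta$. If it is false, Lemma 4 gives $U\le\Phi_0-2\eta$. So we take $\vartheta=2M(\Phi_0-2\eta)-n$. The reduction runs in polynomial time and has $k=O(p^2)$, so (F1) and (F2) give both hardness claims.

For membership, take any instance and an optimal $\mathbf x^*$. For each $S$, fix a multiplier attaining the minimum in (1) for $\Psi_S(\mathbf a-\mathbf x^*,K)$. This gives an affine function of $\mathbf x$ that bounds $\Psi_S(\mathbf a-\mathbf x,K)$ from above, with equality at $\mathbf x^*$. By (2), minimizing the maximum of these functions over $\mathcal P$ is a linear program whose optimal solutions are optimal strategies.

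Each inequality of this program has polynomial encoding length, so some optimal solution does too [16, Theorem 10.2]. We guess that solution and check (2) against the threshold for all $S$. ∎

**Corollary 1.** *Consider computing an $\epsilon$-optimal strategy on the instances of Theorem 1.*

1. *Unless the polynomial hierarchy collapses, no bounded-error randomized algorithm does so in time $\mathrm{poly}(n,\log(1/\epsilon))$, even with an NP oracle.*
2. *Unless $\mathrm{FPT}=\mathrm W[2]$, no deterministic algorithm does so in time $\varphi(k)\,\mathrm{poly}(n,\log(1/\epsilon))$ for a computable function $\varphi$.*

*Proof.* Take $\epsilon=2^{-n}$. If the sentence is false, an $\epsilon$-optimal strategy has $\Phi(\mathbf x)<\Phi_0-\eta$. By Lemmas 3 and 1, its coordinate $x_t$ then yields a counterexample.

A proposed counterexample can be checked with one NP query. An algorithm as in part 1 would therefore give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Pi_2^p/\mathrm{poly}$, which collapses the hierarchy [20]. For the sentences in (F3) the check takes polynomial time, which proves part 2. ∎

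**Remark 1.** If arbitrary self-weights are allowed, the hardness results also hold on undirected paths with unit edge weights. Omit the auxiliary nodes and rescale the influences to sum to the number of nodes. With $\mathcal L$ the Laplacian of the path, solve $\mathcal L\mathbf v=\mathbf 1-\boldsymbol\ell$, and add a constant to make $\mathbf v$ positive. The self-weight matrix $W=\mathrm{diag}(\ell_i/v_i)$ then gives the influence vector $W(W+\mathcal L)^{-1}\mathbf 1=W\mathbf v=\boldsymbol\ell$.

The next theorem, proved in Appendix E, shows why the reduction uses both a dissenter and a growing budget.

**Theorem 2.** *On arbitrary networks, the leader's problem can be solved in time $n^{O(k+1)}$ times a polynomial in the input length. If all internal opinions are $-1$, it is in $\mathrm P^{\mathrm{NP}}$ for unrestricted $k$.*

## 4 Multiagent Learning: The Duality Gap in Simultaneous Competitive Opinion Optimization

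The floor $2k$ in [6, Theorem 4] is derived assuming $\ell_i\le1$ for all $i$. We first determine the best floor of this form.

**Proposition 1.** *Every instance has $\alpha^*\le k\max_i\ell_i$. Conversely, on every undirected network with unit self-weights all influences equal 1, and if $\mathbf s=-\mathbf 1$ and $k\le2n$ is even, then $\alpha^*\ge k-k^2/(2n)$.*

*Proof.* Let $\mathbf x$ be a best response to $\mathbf 0$. The gap of $(\mathbf x,\mathbf 0)$ is $\max_{\mathbf y}f(\mathbf x,\mathbf y)-f(\mathbf x,\mathbf 0)\le k\max_i\ell_i$.

In the second setting, the matrix mapping $\mathbf s$ to $\mathbf z$ is symmetric and row-stochastic, so $\boldsymbol\ell=\mathbf 1$. The $K$ smallest coordinates of any $\mathbf x\in\mathcal P$ sum to at most $K^2/n$. Playing $y_i=1$ on them shows $U\ge K-K^2/n$, while $L\le0$ by (3). ∎

Thus no learning rule can drive the gap of its pure iterates to zero in general, and the natural target is $\alpha^*$. The following theorem is proved in Appendix F.

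**Theorem 3.** *Deciding whether $\alpha^*\le\vartheta$ is $\Sigma_2^p$-complete, and A[2]-hard with parameter $k$, with hardness on the instances of Theorem 1. Both parts of Corollary 1 also hold for computing a profile of gap at most $\alpha^*+\epsilon$. In contrast, whether $\alpha^*=0$ can be decided in polynomial time on arbitrary instances.*

In particular, unless the hierarchy collapses, no dynamics that can be simulated for $T$ steps in time $\mathrm{poly}(n,T)$ with a best-response oracle always has gap at most $\alpha^*+\mathrm{poly}(n)\,e^{-T/\mathrm{poly}(n)}$ after $T$ steps.

## 5 Discussions and Future Work

Without clipping, each player has a dominant strategy. With clipping, one dissenting node makes the leader's problem complete for the second level of the polynomial hierarchy.

Our computational lower bounds use exponentially small errors. They rule out linear convergence at an inverse-polynomial rate, but not running times polynomial in $1/\epsilon$. They also concern pure strategies, and say nothing about a leader whose random allocation is hidden from the follower.

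Two questions remain. The first is the exact parameterized class of the leader's problem, which we have shown to be A[2]-hard and solvable in polynomial time for each fixed budget. The second is whether $\Sigma_2^p$-hardness persists when clipping is replaced by a fixed smooth saturation function.

## A Proof of Lemma 1

Add seven universal variables that occur in no constraint, and let $p$ count them too. Name the universal variables $\xi_0,\dots,\xi_{h-1}$, with the new ones first.

Put $e=(p+3)(3p+1)+1$. Let $B$ be the least power of two that is at least $40e^2$ and at least the domain size. By pulling the constraints back along a surjection, we may assume that the domain is $\{0,\dots,B-1\}$. Set
$$m=e+1,\qquad r=B^3,\qquad D=B^e,\qquad R=e^2D-B^h.$$

*Core items.* We write numbers in base $B^{p+3}$. Besides the lowest position, there is one position for each variable, one for each constraint, and one for each incidence of a variable with a constraint. This gives at most $3p+1$ positions. Unspecified digits are 0.

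- For each variable and each value $c$, there is an item with digit 1 at the variable's position and digit $c$ at each of its incidences. If the variable is $\xi_j$, the lowest digit is $cB^j$.
- For each constraint and each allowed pair $(c,c')$, there is an item with digit 1 at the constraint's position and digits $B-c$ and $B-c'$ at its two incidences.

Let $R_0$ have digit 1 at every variable and constraint position, and digit $B$ at every incidence.

There are at most $pB^2$ core items, with digits at most $B^p$, so adding them causes no carries. Let $0\le T<B^h$. A set of core items sums to $R_0+T$ exactly when it contains one item per variable and per constraint, these items agree at all incidences, and $T=\sum_j\xi_jB^j$. Such a set has $p$ elements. It exists if and only if the base-$B$ digits of $T$ are not a counterexample.

The sum of all core items and the number $R_0+B^h$ are each at most $B^{e-1}=D/B$.

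*Remaining items.* Add one *key* of value $R-R_0$. For each $0\le j<e$ and $0\le c<B$, add a *digit item* of value $eD+cB^j$.

If $B^h\le T<D$, then $R+T=e^2D+(T-B^h)$ is a sum of $e$ digit items, so $T$ is covered.

Now let $0\le T<B^h$ and suppose $q(Z)=R+T$. As $R+T<e^2D$, the set $Z$ has at most $e-1$ digit items. Without the key, its sum would be at most $(e-1)(e+1)D+D/B<R$. So $Z$ contains the key. Its other items sum to $R_0+T<D$, so they are all core items. Conversely, a core solution together with the key has sum $R+T$ and $p+1\le m-1$ elements.

Hence every uncovered $T$ is less than $B^h$, and its digits form a counterexample. This proves part 1.

If there is a counterexample, varying its seven lowest digits gives $B^7$ consecutive values of $T$ for which $R+T$ is not a subset sum. Let $T_0$ be the first of them. Then $T_0+B^7/2$ is a hole, because $B^7/2\ge3r^2$. This proves part 2.

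Finally, $|I|\le pB^2+eB+1\le r$ and $R\le q(I)\le4e^2BD\le rD/10$. The other conditions of Definition 1 are immediate. Both $B$ and $\log D$ are polynomial in the size of the sentence. ∎

## B Proof of Lemma 2

Let $c=\log_2D$. After multiplication by $M$, each prescribed influence of a non-auxiliary node is a multiple $\omega$ of $2^{-c}$ with $2\le\omega\le2M$. We make this node the root of its own tree, with edges directed toward the root.

The root expresses its internal opinion, and every other node $v$ has $z_v=(s_v+z_{\mathrm{parent}(v)})/2$. The unscaled influences are therefore
$$\ell_{\mathrm{root}}=\sum_u2^{-\mathrm{depth}(u)},\qquad \ell_v=\sum_{u\text{ in the subtree of }v}2^{-\mathrm{dist}(u,v)-1}.$$

Start with a path $v_c\to\dots\to v_0$, which gives the root $v_0$ influence $2-2^{-c}$. Write
$$\omega-2+2^{-c}=\sum_{i=1}^cn_i2^{-i},$$
with an integer $0\le n_1\le2\omega$ and $n_i\in\{0,1\}$ for $i\ge2$. Attach $n_i$ leaves to $v_{i-1}$. The root now has influence $\omega$.

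Every other node has at most two descendants at each positive distance. Its influence is thus at most $3/2\le M/(r+1)$, as required of an auxiliary node.

Each tree has $O(M+c)$ nodes, and there are $N+r+1$ trees. Also $n\ge r+c$, so $2^n\ge(r+1)D$. ∎

## C Proof of Lemma 3

Let $\tau=\min\{x_t,1\}$, so that $T/D\le\tau\le(T+1)/D$. Put $W=K+\eta T$.

Since $T$ is covered, padding with zero items and applying (5) gives a set $Z_0\subseteq J$ of size $m$ that contains $g$ and has $\ell(Z_0)=W$. Split the remaining $rm$ items arbitrarily into sets $Z_1,\dots,Z_r$ of size $m$, and let $\theta_j=W-\ell(Z_j)$. By (6) and $\eta T\le1/(r+1)$, we have $\theta_j\in[0,1]$. By (4),
$$\sum_{j=1}^r\theta_j=(r+1)W-N-K.$$

Consider $r+1$ candidate responses, indexed by $j=0,\dots,r$. Response $j$ spends $x_i+1$ on each $i\in Z_j$. If $j\ge1$, it also spends $x_{o_j}+\theta_j$ on $o_j$.

The responses use disjoint sets of nodes, none containing $t$. Their costs therefore sum to at most
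$$(K-\tau)+N+\sum_{j=1}^r\theta_j=(r+1)K+\frac TD-\tau\le(r+1)K.$$
So one of them costs at most $K$. That response obtains $W$ from the nodes it raises, and the dissenter keeps height $1-\tau$. Hence
$$\Phi(\mathbf x)\ge K+\eta T+\frac{1-\tau}{r+1}\ge\Phi_0-\eta.\qquad∎$$

## D Proof of Lemma 4

Let $T$ be a hole, and put
$$d=\eta T\le\frac1r,\qquad \delta=\frac2D\le\frac1{5r},\qquad \tau=\frac{T-2r}D\in[0,1].$$
The leader plays
$$x_i=\ell_i-1-\frac dm\ \ (i\in J),\qquad x_{o_j}=\delta\ \ (1\le j\le r),\qquad x_t=\tau,$$
and 0 elsewhere. These numbers are nonnegative because $d/m\le1/(4r)\le\gamma$. By (4), they sum to $K-(r+1)d+r\delta+\tau=K$.

Fix any response $\mathbf y$, with resulting heights $u_i$. Let $S$ be the set of nodes of $J$ with positive height, and $S'$ the set of spare nodes with positive height. The follower spends at least $x_i+u_i$ on each of these nodes. Define
$$\rho=K-\sum_{i\in S\cup S'}(x_i+u_i)\ge0,\qquad \sigma=\sum_{i\in S}(1-u_i)\ge0.$$

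At most $\rho$ is spent on the dissenter and the auxiliary nodes, so together they contribute at most $(1-\tau+\rho)/(r+1)$. A node $i\in S'$ contributes $(x_i+u_i)-\delta$. A node $i\in S$ contributes
$$\ell_iu_i=(x_i+u_i)+\frac dm-(\ell_i-1)(1-u_i).$$
We add these contributions and use $\ell_i-1\ge\gamma$ on $J$ and $r/(r+1)\ge\gamma$. This gives
$$F(\mathbf x,\mathbf y)\le K+\frac{1-\tau}{r+1}+d-\Omega=\Phi_0+2r\eta-\Omega,$$
where
$$\Omega=\delta|S'|+\gamma(\sigma+\rho)-\frac dm\,(|S|-m).$$
Since $\delta=2(r+1)\eta$, it suffices to prove $\Omega\ge\delta$.

*Case 1: $|S|=m+j$ with $j\ge1$.* The heights in $S$ sum to at most $K=m+\frac12$, so $\sigma\ge j/2$. Hence
$$\Omega\ge j\Big(\frac{0.45}r-\frac1{4r}\Big)\ge\frac1{5r}\ge\delta.$$

*Case 2: $|S|\le m$ and $S'\ne\emptyset$.* Then $\Omega\ge\delta|S'|\ge\delta$.

In the remaining cases, $|S|\le m$ and $S'=\emptyset$. Then $\Omega\ge\gamma|\rho-\sigma|$, and
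$$\rho-\sigma=K-\sum_{i\in S}(x_i+1)=K-\ell(S)+\frac{d|S|}m.$$

*Case 3: $g\notin S$ or $|S|<m$.* By (6) and $\ell_g\le3/2$, we have $\ell(S)\le m+\frac15$. So $\rho-\sigma\ge0.3$, and $\Omega\ge0.27/r\ge\delta$.

*Case 4: $S=Z\cup\{g\}$ with $Z\subseteq I$ and $|Z|=m-1$.* By (5), $\rho-\sigma=\eta(R+T-q(Z))$. As $T$ is a hole and $r\ge40$,
$$\Omega\ge\frac{0.9}r\cdot3r^2\eta\ge2(r+1)\eta=\delta.\qquad∎$$

## E Proof of Theorem 2

Order the nodes so that $\ell_1\ge\dots\ge\ell_n$, and let $\vartheta$ be the threshold for $\Phi$.

*A normal form.* Suppose that $i<i'$, $x_i<a_i$ and $x_{i'}>0$. Obtain $\mathbf x'$ from $\mathbf x$ by moving $\delta=\min\{a_i-x_i,x_{i'}\}$ from $i'$ to $i$. Given a response $\mathbf y'$ to $\mathbf x'$, obtain $\mathbf y$ from it by moving $\theta=\min\{\delta,y'_i\}$ from $i$ to $i'$.

Passing from $(\mathbf x',\mathbf y')$ to $(\mathbf x,\mathbf y)$ raises the unclipped value at $i$ by $\delta-\theta$ and lowers that at $i'$ by the same amount. If $\theta<\delta$, then $y_i=0$ and both values at $i$ lie in $[0,1]$, so none of the gain is clipped. Thus $F(\mathbf x,\mathbf y)\ge F(\mathbf x',\mathbf y')$, and so $\Phi(\mathbf x')\le\Phi(\mathbf x)$.

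The lexicographically largest optimal strategy therefore has the following form for some $0\le j\le n$:
$$x_i=a_i+b_i\text{ with }b_i\ge0\ \ (i\le j),\qquad x_{j+1}=\tau\in[0,a_{j+1}],\qquad x_i=0\ \ (i>j+1).$$
For $j=n$ there is no parameter $\tau$. We try every $j$.

*A family of linear programs.* Let $\mathbf v(\tau)$ be the vector of heights after the leader's move. It is affine in $\tau$ and independent of $\mathbf b$. For $S\subseteq\{1,\dots,j\}$, put $S^+=S\cup\{j+1,\dots,n\}$. The follower must pay $b(S)$ before the nodes of $S$ start to rise, so
$$\Phi(\mathbf x)=\max_{S:\,b(S)\le K}\Psi_{S^+}\big(\mathbf v(\tau),K-b(S)\big).$$
Sets with $|S|\le K+1$ suffice. Indeed, a greedy fractional knapsack solution raises at most one node partially, and nodes that it does not raise can be dropped from $S$.

If $\ell(S^+)\le\vartheta$, the set $S$ imposes no condition. Otherwise, (1) shows that for $\rho\ge0$ the inequality $\Psi_{S^+}(\mathbf v(\tau),\rho)\le\vartheta$ is equivalent to $\rho\le c_S(\tau)$, where
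$$c_S(\tau)=\max_{\mu\in\{\ell_1,\dots,\ell_n\}}\frac1\mu\Big(\vartheta-\sum_{i\in S^+}\big((\ell_i-\mu)^++\min\{\ell_i,\mu\}\,v_i(\tau)\big)\Big).$$
Hence $\Phi(\mathbf x)\le\vartheta$ if and only if
$$\sum_i\ell_iv_i(\tau)\le\vartheta,\quad\text{and}\quad b(S)+c_S(\tau)\ge K\ \text{ whenever }|S|\le K+1\text{ and }\ell(S^+)>\vartheta.\tag{7}$$
Sets with $b(S)>K$ add no restriction to (7), because its first inequality implies $c_S(\tau)\ge0$.

There are at most $(n+1)^{K+1}$ sets $S$, and each $c_S$ is a maximum of $n$ affine functions. Their breakpoints split the range of $\tau$ into $n^{O(k+1)}$ intervals. On each interval, (7) together with $\mathbf b\ge\mathbf 0$ and $\mathbf x\in\mathcal P$ is a linear program in $(\mathbf b,\tau)$. This proves the first claim.

If $\mathbf s=-\mathbf 1$, then $\mathbf a=\mathbf 0$ and we may take $j=n$. There is then a single linear program. Its inequalities have polynomial encoding length, and a violated one can be found with an NP oracle. Feasibility of such a system is decidable in oracle-polynomial time by the ellipsoid method [13, Chap. 6]. ∎

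## F Proof of Theorem 3

*Hardness.* In the game of Section 3, let the max player put $K/N\le1$ on each node of $J$. The heights on $J\cup\{t\}$ then sum to $K+1$. After any reply they still sum to at least 1, and these nodes have influence at least $1/(r+1)$. Together with (3), this gives $L=1/(r+1)$. Comparing $\alpha^*$ with a threshold is therefore the same as comparing $U$ with a threshold.

Moreover, the min player's strategy in any profile of gap at most $\alpha^*+\epsilon$ is $\epsilon$-optimal. So Corollary 1 carries over.

*Membership.* Replacing $\mathbf s$ by $-\mathbf s$ exchanges the players. By the proof of Theorem 1, each player has an optimal first move of polynomial encoding length. We guess both moves, and use (2) and its mirror image to check the gap over all pairs of sets.

*Gap zero.* Put $F_0=F(\mathbf 0,\mathbf 0)$. By (3) and symmetry, it suffices to decide whether $U=F_0$. This holds if $\mathbf a=\mathbf 1$. Otherwise let $\lambda=\max\{\ell_i:a_i<1\}$, and for $A\subseteq V$ define
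$$\psi_A(\rho)=\max\Big\{\sum_{i\notin A}\ell_iy_i:\ 0\le y_i\le1-a_i,\ \sum_{i\notin A}y_i\le\rho\Big\}.$$
This function is nondecreasing, concave and $\lambda$-Lipschitz, with $\psi_A(0)=0$. In particular, it is subadditive. We claim that $\Phi(\mathbf x)=F_0$ if and only if

- (a) $x(V)=K$;
- (b) $x_i=0$ whenever $\ell_i<\lambda$;
- (c) $\psi_{\{i\}}(x_i)\le\ell_ia_i$ for every $i$.

For necessity, start from the response $\mathbf y=\mathbf x$, which has value $F_0$. If (a) or (b) fails, the follower gains by moving a small amount, from the unspent budget or from node $i$, to a node of influence $\lambda$ and height below 1. If (c) fails, the follower gains by moving all of $y_i$ to other nodes.

For sufficiency, take any response, with heights $u_i$. Let
$$A=\{i:a_i-x_i+y_i<0\},\qquad \nu=\sum_{i\notin A}(a_i-u_i)^+.$$
Outside $A$ we have $u_i-a_i\le y_i-x_i$. By (a), the height increases there total at most $x(A)+\nu$. By (b), every node whose height decreases has influence at least $\lambda$. The net gain outside $A$ is thus at most
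$$\psi_A(x(A)+\nu)-\lambda\nu\le\psi_A(x(A))\le\sum_{i\in A}\psi_{\{i\}}(x_i)\le\sum_{i\in A}\ell_ia_i.$$
The right-hand side is exactly the loss on $A$, which proves the claim.

Conditions (b) and (c) restrict each $x_i$ to an interval $[0,c_i]\subseteq[0,K]$ that can be computed greedily in polynomial time. Hence $U=F_0$ if and only if $\sum_ic_i\ge K$. ∎
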